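# Convexity of Non-Local Quadratic Models from Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when the quadratic model fitted by least squares to sampled gradients of a convex function is itself convex. With infinitely many samples, convexity is always preserved if and only if the sampling law is elliptically symmetric. For a fixed function on $\mathbb R^n$ with condition number $\kappa$, order $n\kappa$ Gaussian samples are sufficient and in general necessary. The smallest sample set that works for all such functions at once has
$$(n\kappa)^{(1+o(1))\frac n2\left(\frac{\kappa-1}{\kappa+1}\right)^2}$$
points as $n\to\infty$, and no linear Hessian formula does better. In fixed dimension, the smallest isotropic such set has order $\kappa^{(n-1)/2}$ points.

## 1 Introduction

The non-local quasi-Newton method of Müller [Mül23] samples gradients of an objective $f:\mathbb R^n\to\mathbb R$ from a law $P$ and solves
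$$\min_{H=H^T,\ b}\ \int\|Hz+b-\nabla f(z)\|^2\,P(\mathrm dz).$$
If $P$ has an invertible covariance $\Sigma$, the optimal matrix $H_P(f)$ is the unique solution of
$$H\Sigma+\Sigma H=V+V^T,\qquad V:=\operatorname{Cov}_P(\nabla f(z),z).\tag{1}$$
The iterate $x$ and the scaling $\sigma$ are absorbed by passing to $\sigma^{-2}f(x+\sigma\,\cdot)$, which preserves bounds on the Hessian.

The method takes a Newton step if $H_P(f)$ is positive definite, and otherwise falls back on a trust region. It is intended for disturbed convex functions, but is analyzed in [Mül23] only for disturbed quadratics. This leaves a basic question: *if the objective is convex, is its non-local model convex, and how many gradients does that take?*

**Related Work.** For finite samples, (1) solves a symmetric Procrustes problem [Hig88]. Convexity can be imposed as a constraint [GS18], which gives a different and nonlinear model. Accuracy results for simplex and interpolation Hessians [HJP23, CHR26, BCS26] concern small sampling radii, whereas the present results hold at every radius. Other obstructions to discretizing convexity appear in [CL01]. The sample counts determined here do not seem to have been studied.

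Several tools are borrowed. The infinite-sample result reduces to a regression characterization of spherical laws due to Eaton [Eat86], which is reproved below. The main lower bound chains pairs of points that are stretched in a random direction, an idea of Arora, Rao and Vazirani [ARV09]; see [CNR24] for its use with local growth of measures. Here the chain is a reversible random walk. It is analyzed through Markov type [Bal92] and entropy increments [KV83, BDKY15].

**Outline.** Theorem 2.1 characterizes the laws that preserve convexity, and Theorem 2.2 gives the Gaussian sample size. The main result, Theorem 2.3, determines the cost of a guarantee for all functions of a given condition number. Theorem 2.4 treats fixed dimension. Section 3 evaluates a bound at the sample size used in [Mül23], and Section 4 lists open questions.

## 2 Analysis

Throughout, $n\ge2$ and $\kappa>1$. Matrix norms are operator norms, and $C$ denotes absolute constants. All objective and test functions have Lipschitz gradients, and $[u]$ is the Lipschitz constant of $\nabla u$. Set
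$$\mathcal F_\kappa:=\{f: I\preceq\nabla^2f\preceq\kappa I\text{ a.e.}\},\qquad \rho:=\frac{\kappa-1}{\kappa+1}.$$
By (1), $H_P$ is linear and returns the Hessian of every quadratic.

Two facts about spheres are used. First, let $\xi$ and $\xi^\circ$ be uniform on the sphere and on the ball of radius $R$ in an $m$-dimensional subspace $F$. For Lipschitz $Y:F\to\mathbb R$, the divergence theorem gives
$$\mathbb E[\xi\,Y(\xi)]=\tfrac{R^2}{m}\,\mathbb E[\nabla_FY(\xi^\circ)].\tag{2}$$
Second, let $\nu$ be the uniform law on the unit sphere of $\mathbb R^n$, and let $e$ be a unit vector. Then
$$\nu\{v:1-\langle v,e\rangle^2\le s\}\le s^{(n-1)/2},\qquad \int \exp(\lambda\langle v,e\rangle)\,\nu(\mathrm dv)\le \exp\big(\tfrac{\lambda^2}{2n}\big).\tag{3}$$
The first bound holds because $\mathrm{Beta}(\frac{n-1}2,\frac12)$ stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$. The second follows by comparing moments with a Gaussian.

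**Theorem 2.1** (Infinite sampling). *One has $H_P(f)\succeq0$ for all convex $f$ if and only if $P$ is elliptically symmetric, i.e., the law of $\Sigma^{-1/2}(z-\mathbb Ez)$ is orthogonally invariant.*

*Proof.* Translate so that $\mathbb Ez=0$.

*i. Sufficiency.* Write $z=\Sigma^{1/2}\xi$ and apply (2) conditionally on $R=\|\xi\|$. This gives $V=\bar H\Sigma$ with $\bar H:=\mathbb E[\frac{R^2}n\nabla^2f(\Sigma^{1/2}\xi^\circ)]\succeq0$. By (1), $H_P(f)=\bar H$.

*ii. Necessity.* Let $w\ne0$, $\psi\in\{\sin,\cos\}$ and $u:=\psi(\langle w,\cdot\rangle)$. Both functions $\frac12\langle w,\cdot\rangle^2\pm u$ are convex. Hence $-ww^T\preceq H_P(u)\preceq ww^T$, which forces $H_P(u)=c\,ww^T$ for a scalar $c$.

Here $V=wy^T$ with $y:=\nabla_w\mathbb E\,\psi(\langle w,z\rangle)$. Thus (1) reads
$$w(y-c\Sigma w)^T+(y-c\Sigma w)w^T=0,$$
so $y=c\Sigma w$. The characteristic function of $P$ is therefore constant on each of the connected ellipsoids $\{w^T\Sigma w=\text{const}\}$. ∎

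In particular, no finite sample preserves convexity of all functions, so the condition number must enter the sample size.

**Theorem 2.2** (Gaussian sampling). *Let $\hat H$ be the fit (1) for the empirical law of $k>n$ independent $\mathcal N(0,I)$ points.*

*(a) Let $f\in\mathcal F_\kappa$, $\bar H:=\mathbb E_{\mathcal N(0,I)}\nabla^2f$, $\varepsilon\in(0,1)$ and $t\ge n$. If $k\ge C\kappa t/\varepsilon^2$, then with probability at least $1-e^{-t}$,*
$$(1-\varepsilon)\bar H\preceq\hat H(f)\preceq(1+\varepsilon)\bar H .$$

*(b) Let $f(x):=\frac12\|x\|^2+\frac{\kappa-1}2\max(x_1,0)^2$. If $n\ge C$ and $k<n(\kappa-1)/1600$, then $\hat H(f)$ has a negative eigenvalue with probability at least $1/3$.*

**Remark 1.** Part (a) extends to disturbed convex functions. On the event constructed in the proof, a disturbance $g$ with $\|\nabla g\|\le M$, sampled at scale $\sigma$, changes $\hat H$ by at most $3M/\sigma$. With $\varepsilon=1/2$, the model is thus convex whenever $\sigma>6M$.

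*Proof.* Let $S$ be the sample covariance. For (a), put $T:=\bar H^{-1/2}$ and $R(z):=\nabla f(z)-\mathbb E\nabla f-\bar Hz$. Then $\|T\|\le1$ and $\mathbb ER=0$. Gaussian integration by parts gives $\mathbb E[Rz^T]=0$.

*i. Moments.* For unit vectors $a,b$, let $Y:=\langle a,TR(z)\rangle$ and $X:=\langle b,z\rangle$. One has $\|\nabla Y\|\le\kappa$. Since $(\nabla^2f)^2\preceq\kappa\nabla^2f$,
$$\mathbb E\|\nabla Y\|^2\le\mathbb E\|\nabla^2f\,Ta\|^2\le\kappa .$$
Hence $\mathbb E\|\nabla Y\|^p\le\kappa^{p-1}$ for $p\ge2$. Pisier's inequality [Pis86] states that $\|Y\|_p\le C\sqrt p\,\|\nabla Y\|_p$ for centered $Y$. Integration by parts in direction $b$ gives
$$\|XY\|_p^p\le(p-1)\|XY\|_p^{p-2}\|Y\|_p^2+p\|XY\|_p^{p-1}\|\nabla Y\|_p ,$$
so $\|XY\|_p\le\sqrt p\,\|Y\|_p+p\|\nabla Y\|_p$. Thus $Y$ and $XY$ are centered, with $p$-th absolute moments at most $(Cp)^p\kappa^{p-1}$. By Bernstein's inequality, each of their sample means has modulus at most $C(\sqrt{\kappa s/k}+\kappa s/k)$ with probability at least $1-2e^{-s}$.

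*ii. Proof of (a).* Let $W$ be the sample cross-covariance of $R(z)$ and $z$, and let $E:=S-I$. Apply step i with $s=Ct$ to all $a,b$ in a $1/4$-net of the sphere. Use also the standard bound $C\sqrt{t/k}$ for $\|E\|$ and for the norm of the sample mean [Ver18]. With probability at least $1-e^{-t}$,
$$\|TW\|\le\eta,\qquad\|E\|\le\eta/\sqrt\kappa,\qquad\text{where }\eta:=C\sqrt{\kappa t/k}\le\varepsilon/2 .$$
By (1), $\Xi:=\hat H(f)-\bar H$ satisfies $2\Xi=W+W^T-E\Xi-\Xi E$. This gives first $\|\Xi\|\le2\|W\|\le2\sqrt\kappa\,\eta$, and then $\|T\Xi T\|\le\eta+2\eta^2\le\varepsilon$.

*iii. Proof of (b).* Let $\tilde f(x):=f(-x)$, let $e$ be the first basis vector, and put $\delta:=1/(\kappa-1)<1/2$. The matrices $\hat H(f)$ and $\hat H(\tilde f)$ have the same law. It suffices to show that the probability that both are positive semidefinite tends to zero as $n\to\infty$, uniformly in $k$ and $\kappa$.

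These matrices equal $I+(ee^T\pm B)/(2\delta)$, where $B:=\hat H(\frac12x_1|x_1|)$. If both are positive semidefinite, then $\pm B\preceq ee^T+2\delta I$. Hence $\|Bv\|\le2\sqrt\delta\,\|v\|$ for $v\perp e$.

By (1), $BS+SB=ey^T+ye^T$, where $y$ is the sample covariance of $z$ with $|\langle e,z\rangle|$. For a unit vector $v\perp e,Se$, one has $Sv\perp e$, and so
$$|\langle y,v\rangle|=|e^TBSv+e^TSBv|\le4\|S\|\sqrt\delta .$$

Now condition on the first coordinates of the sample. The projection of $y$ onto $\{e,Se\}^\perp$ has squared norm distributed as $s^2\chi^2_{n-2}/k$. Here $s^2$ is the mean squared residual of the affine regression of $|\langle e,z\rangle|$ on $\langle e,z\rangle$, and $s^2\to1-2/\pi$ as $k\to\infty$. With probability tending to one, this squared norm is at least $n/(4k)$, and $\|S\|\le5$. Then $n/(4k)\le400\delta$, contrary to the assumption on $k$. ∎

Next, one sample is required to work for all of $\mathcal F_\kappa$. The following terms are used.

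- A *design* of size $k$ is the empirical law of $k$ points, with repetitions allowed and invertible covariance. It is *isotropic* if its covariance is a multiple of $I$.
- A *linear rule* on a finite node set $Z$ is a linear map $H$ from functions to symmetric matrices that depends only on values and gradients on $Z$, and returns the Hessian of every polynomial of degree at most two. This covers (1) for all finitely supported $P$, as well as the usual finite-difference Hessians.
- A rule or design is *$\kappa$-safe* if $H(f)\succeq0$ for all $f\in\mathcal F_\kappa$.

Writing $f=\frac{\kappa+1}4\|x\|^2+\frac{\kappa-1}2u=\frac12\|x\|^2+(\kappa-1)h$ shows that safety is equivalent to each of the conditions
$$\|H(u)\|\le[u]/\rho\ \text{ for all }u,\qquad H(h)\succeq-\tfrac1{\kappa-1}I\ \text{ for all convex }h\text{ with }[h]\le1.\tag{4}$$
Let $k_{\rm lin}(n,\kappa)$ be the least number of nodes of a $\kappa$-safe linear rule. Let $k_{\rm iso}(n,\kappa)\ge k_{\rm lin}(n,\kappa)$ be the least size of a $\kappa$-safe isotropic design.

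**Theorem 2.3** (The cost of guaranteed convexity). *For both $k=k_{\rm lin}(n,\kappa)$ and $k=k_{\rm iso}(n,\kappa)$,*
$$\Big|\log k-\frac{\rho^2n}2\log(n\kappa)\Big|\le C\big(n\log\log(8n\kappa)+\log\kappa\big).$$

**Remark 2.** As $n\to\infty$, the error term is of lower order, uniformly over $\kappa\ge\kappa_0>1$. For example, $\kappa=2$ requires $n^{(1/18+o(1))n}$ nodes. The least-squares principle of [Mül23] thus attains the optimal exponent among all linear rules.

The proof uses three lemmas. The first rests on Wells' interpolation theorem [Wel73]; see also [ALM18]. For $L>0$, finitely many data $(z_i,u_i,g_i)$ are the values and gradients of a function with $[u]\le L$ if and only if, for all $i,j$,
$$\big|u_i-u_j-\tfrac12\langle g_i+g_j,z_i-z_j\rangle\big|\le\tfrac L4\|z_i-z_j\|^2-\tfrac1{4L}\|g_i-g_j\|^2.\tag{5}$$

Given $\gamma\in(0,1)$ and a unit vector $v$, let $\Gamma_v$ be the graph on $Z$ that joins $z$ and $z'$ if
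$$|\langle v,z-z'\rangle|>\gamma\|z-z'\|.$$
For a measure $\mu$ on $Z$, let $\tau_\mu(\Gamma)$ be the least measure of a vertex cover of $\Gamma$.

**Lemma 2.1** (Safe rules have many aligned pairs). *Let $H$ be a $\kappa$-safe linear rule on $k$ nodes, and let $0<\gamma<\rho$. Then every $\Gamma_v$ has an edge. Moreover, there is a probability measure $\mu$ on $Z$, with all point masses at least $1/(2k)$, such that*
$$\int\tau_\mu(\Gamma_v)\,\nu(\mathrm dv)\ge\frac{\rho-\gamma}{8n^2}.$$

*Proof.* *i. Random covers.* Let $(v,J)$ be any finitely valued random pair in which $J$ is a vertex cover of $\Gamma_v$. It is claimed that
$$p:=\max_{z\in Z}\Pr(z\in J)\ge\frac{\rho-\gamma}{4n^2}.$$

Let $q:=\langle v,\cdot\rangle^2/(2\gamma)$. The left side of (5) vanishes for quadratics, so the data of $q$ on $Z\setminus J$ satisfy (5) with $L=1$. Choose an interpolant $u$ with $[u]\le1$, and put $w:=q-u$. The data of $w$ vanish on $Z\setminus J$, and $[w]\le2/\gamma$. By (4),
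$$\langle v,H(w)v\rangle\ge1/\gamma-1/\rho .$$

Define the deterministic functions $w_{ab}:=\mathbb E[v_av_bw]$ for $1\le a,b\le n$. At any two nodes $z,z'$, the data of $w_{ab}$ agree with those of
$$\mathbb E\big[v_av_bw\,\mathbf 1\{z\in J\text{ or }z'\in J\}\big],$$
whose gradient is $4p/\gamma$-Lipschitz. Condition (5) involves only pairs. Hence the data of $w_{ab}$ on all of $Z$ have an interpolant with the same bound. (For $p=0$ these data vanish.) By (4),
$$\frac1\gamma-\frac1\rho\le\sum_{a,b}H(w_{ab})_{ab}\le\frac{4n^2p}{\gamma\rho},$$
which is the claim. For constant $v$, it shows that the empty set is not a cover.

*ii. Minimax.* Only finitely many graphs occur. Consider the finite game in which one player picks $z\in Z$ and the other picks a cover $J(\Gamma)$ for each graph, with payoff $\nu\{v:z\in J(\Gamma_v)\}$. Replace each $v$ by a fixed representative with the same graph. Step i then shows that the value of the game is at least $(\rho-\gamma)/(4n^2)$. Take $\mu$ to be the average of an optimal strategy of the first player and the uniform law on $Z$. ∎

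The second lemma converts aligned pairs into a bound on the number of nodes. Its last term is the source of the factor $\rho^2\log n$.

**Lemma 2.2** (Entropy bound). *Let $|Z|=k$ and $0<\beta<\gamma<1$, with $\Delta:=\gamma-\beta\le1/2$. Let $\mu$ be a probability measure on $Z$ with point masses at least $1/(2k)$, and suppose that $\int\tau_\mu(\Gamma_v)\,\mathrm d\nu\ge\varepsilon>0$. Put*
$$N:=\frac{\beta^2n}2,\qquad K:=\log\frac{20\log(2k)}{\varepsilon\Delta^2}.$$
*Then*
$$\log k\ge\frac{n-1}2\log\frac1{1-\beta^2}-K+N\Big(\log\frac NK-5\Big).$$

*Proof.* Let $\omega:=(1-\beta^2)^{(n-1)/2}$ and $M:=5\Delta^{-2}\log(2k)$, so that $K=\log(4M/\varepsilon)$. If $M\omega>\varepsilon/2$, then $\log(1/\omega)<K$ and $N\le2\log(1/\omega)<2K$, so the asserted bound is negative. Assume therefore that $M\omega\le\varepsilon/2$.

*i. Each node has few relevant scales.* For $s\in\mathbb Z$, let $r_s:=\exp(s\Delta)$. An edge has *scale* $s$ if its length lies in $[r_s,r_{s+1})\subset[r_s,2r_s]$. With closed balls, define
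$$A_s:=\{z\in Z:\ \mu(B(z,5r_s))\ge2\mu(B(z,\Delta r_s/2))\}.$$
For $d:=\lceil\Delta^{-1}\log(10/\Delta)\rceil$ one has $5r_s\le\Delta r_{s+d}/2$. Within a residue class modulo $d$, every $s$ with $z\in A_s$ therefore doubles the mass around $z$. Hence $z$ lies in at most $d\log_2(2k)\le M$ of the sets $A_s$, and
$$\sum_s\mu(A_s)\le M.$$

*ii. Selection of one scale.* Two nodes outside $A_s$ cannot have their distance in $(\Delta r_s,4r_s]$. Otherwise their small balls would be disjoint and contained in both large balls, and the node with the lighter small ball would lie in $A_s$.

Consequently, every edge of scale $s$ has an endpoint in $A_s$. Also, for fixed $z$, the nodes outside $A_s$ at distance in $[r_s,2r_s]$ from $z$ lie within $\Delta r_s$ of each other. Their directions from $z$ lie within $\Delta$ of a single unit vector. By (3), the set of $v$ for which $z$ has an edge of scale $s$ to $Z\setminus A_s$ has measure at most $\omega$.

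Let $\Gamma_{v,s}$ consist of the edges of scale $s$ with both endpoints in $A_s$. Covering every other edge of scale $s$ by its endpoint in $A_s$ gives
$$\varepsilon\le M\omega+\sum_s\int\tau_\mu(\Gamma_{v,s})\,\mathrm d\nu .$$
So there is an $s$ with $A_s\ne\emptyset$ and
$$\int\tau_\mu(\Gamma_{v,s})\,\mathrm d\nu\ge\frac{\varepsilon}{2M}\,\mu(A_s).\tag{6}$$
Fix this $s$, and rescale so that $r_{s+1}=1$. Every edge of $\Gamma_{v,s}$ then satisfies $\|z-z'\|\le1$ and $|\langle v,z-z'\rangle|\ge\gamma\exp(-\Delta)\ge\beta$.

*iii. A reversible walk.* For each graph $\Gamma_{v,s}$, choose maximal symmetric weights $\pi_v\ge0$ on its edges subject to $\sum_{z'}\pi_v(z,z')\le\mu(z)$. The saturated nodes form a cover, so $\sum_{z,z'}\pi_v(z,z')\ge\tau_\mu(\Gamma_{v,s})$.

Draw $(v,X_0,X_1)$ with law proportional to $\pi_v(z,z')\,\nu(\mathrm dv)$. Continue with $X_2,X_3,\dots$, using the transition kernel of $X_1$ given $X_0$ and fresh randomness. Then $(X_t)$ is a stationary reversible Markov chain. Diagonalizing its kernel and using $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$ gives
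$$\mathbb E\|X_t-X_0\|^2\le t.\tag{7}$$

For a finitely valued variable $Y$, write $D(Y):=\mathbb E\,\mathrm{KL}(\operatorname{law}(v\mid Y)\,\|\,\nu)$. By (6), the law of $(v,X_0)$ has density at most $2M/\varepsilon$ with respect to $\nu\otimes\mu(\cdot\mid A_s)$. By the chain rule and the symmetry of $\pi_v$,
$$D(X_0)=D(X_1)\le K-\log2 .$$

Let the vector $w$ be a function of $Y$. For $\lambda>0$, the Donsker–Varadhan inequality and (3) give $\lambda\mathbb E|\langle v,w\rangle|\le D(Y)+\log2+\lambda^2\mathbb E\|w\|^2/(2n)$. Optimizing over $\lambda$ yields
$$\mathbb E|\langle v,w\rangle|\le\sqrt{2\,(D(Y)+\log2)\,\mathbb E\|w\|^2/n}.\tag{8}$$

*iv. Entropy increments.* Let $\mathsf h_t\le\log k$ be the Shannon entropy of $X_t$ given $X_0$, and let $\mathcal I$ denote mutual information. For $t\ge1$, the variable $X_t$ is independent of $(v,X_0)$ given $X_1$. Therefore $D(X_1,X_t)=D(X_1)$, and
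$$D(X_0,X_t)-D(X_0)=\mathcal I(v;X_t\mid X_0)\le\mathcal I(X_1;X_t\mid X_0)=\mathsf h_t-\mathsf h_{t-1}.$$
Given $(X_0,X_1)$, the vector $v$ lies in a set of $\nu$-measure at most $\omega$. Hence $D(X_0,X_1)\ge\log(1/\omega)$, and
$$\mathsf h_1\ge\log(1/\omega)-K.$$

For $t\ge2$, apply (7) and (8) to both terms of $X_1-X_0=(X_t-X_0)-(X_t-X_1)$. This gives
$$\beta\le\sqrt{2t(K+\mathsf h_t-\mathsf h_{t-1})/n}+\sqrt{2tK/n}.$$
For $2\le t\le N/K$, it follows that
$$\mathsf h_t-\mathsf h_{t-1}\ge N/t-2\sqrt{NK/t}.$$
Summing up to $T:=\max\{1,\lfloor N/K\rfloor\}$ yields $\mathsf h_T-\mathsf h_1\ge N(\log(N/K)-5)$. Adding the bound for $\mathsf h_1$ completes the proof. ∎

The matching designs discretize spheres in coordinate subspaces of dimension about $\rho^2n$.

**Lemma 2.3** (Construction). *Let $2\le m\le n$, and partition the unit sphere of $\mathbb R^m\subset\mathbb R^n$ into $k_0$ cells of equal measure. Let $U$ be uniform on this sphere, and let $U'$ be the centroid of its cell. Suppose that $\theta^2:=n\,\mathbb E\|U-U'\|^2<1$. Then there is an isotropic design $P$ of size $2^nnk_0$ with*
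$$\|H_P(u)\|\le\frac{\sqrt{n/m}}{1-\theta}\,[u]\quad\text{for all }u.$$
*If $m=n$, then also $H_P(h)\succeq-\theta^2I$ for all convex $h$ with $[h]\le1$.*

*Proof.* Let $G$ be independent of $U$ and uniform on the $2^nn$ signed cyclic shifts of the coordinates. Then $\mathbb EG=0$ and $\mathbb E[GAG^T]=\operatorname{tr}(A)I/n$ for every matrix $A$. Put $\xi:=\sqrt n\,GU$ and $z:=\sqrt n\,GU'$, and let $P$ be the law of $z$. One has
$$\mathbb E[\xi\mid z]=z,\quad\mathbb E\|\xi-z\|^2=\theta^2,\quad\operatorname{Cov}\xi=I,\quad\operatorname{Cov}z=(1-\theta^2/n)I.$$

*i. Norm bound.* For a unit vector $v$, equation (1) gives
$$(1-\theta^2/n)\langle v,H_P(u)v\rangle=\mathbb E[\langle v,z\rangle\partial_vu(z)]=\mathbb E[\langle v,\xi\rangle\partial_vu(z)].$$
Replacing $\partial_vu(z)$ by $\partial_vu(\xi)$ changes the right side by at most $\theta[u]$. Let $\Pi$ be the projection onto $G\mathbb R^m$. By (2),
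$$\big|\mathbb E[\langle v,\xi\rangle\partial_vu(\xi)]\big|\le\tfrac nm[u]\,\mathbb E\|\Pi v\|\le\sqrt{n/m}\,[u].$$
Finally, $(\sqrt{n/m}+\theta)/(1-\theta^2/n)\le\sqrt{n/m}/(1-\theta)$.

*ii. Convex functions.* Let $m=n$, and let $Q$ be the projection onto $v^\perp$. Convexity gives $\langle v,z\rangle\partial_vh(z)\ge h(z)-h(Qz)$. Moreover,
$$\mathbb Eh(z)+\theta^2/2\ \ge\ \mathbb Eh(\xi)\ \ge\ \mathbb Eh(Q\xi)\ \ge\ \mathbb Eh(Qz).$$
The three inequalities use $[h]\le1$, the reflection symmetry of $\xi$, and Jensen's inequality, respectively. Dividing by $1-\theta^2/n\ge1/2$ gives the claim. ∎

*Proof of Theorem 2.3.* *i. Lower bound for $k_{\rm lin}$.* Let $\ell:=\log(8n\kappa)$. One may assume $\log k\le n\ell$ and $\rho\ge1/n$, since the bound is trivial otherwise. Apply Lemmas 2.1 and 2.2 with
$$\Delta=\frac1{4n\kappa},\qquad\gamma=\rho-\Delta,\qquad\beta=\rho-2\Delta,\qquad\varepsilon=\frac{\Delta}{8n^2}.$$
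Then $1\le K\le C\ell$, $\rho^2-\beta^2\le1/(n\kappa)$ and $1-\beta^2\le5/\kappa$. Since $x\log x\ge-1$, one has $N\log N\ge N\log n-n$. Therefore
$$\log k\ge\frac{n-1}2\log\kappa+\frac{\rho^2n}2\log n-C(n\log\ell+\ell),$$
which implies the lower bound.

*ii. Partitions.* Given $\theta_0\in(0,1)$, let $r:=\theta_0/\sqrt{2n}$ and $k_0:=\lceil(3/r)^mr^{-2}\rceil$. Take the Voronoi cells of an $r$-net of the unit sphere of $\mathbb R^m$ with at most $(3/r)^m$ points. Cut from each cell as many pieces of measure $1/k_0$ as possible. The remainder has measure at most $r^2$ and is cut into such pieces arbitrarily.

Centroids minimize the mean squared error. Comparing them with the net point, or with the origin on the remainder, gives $\mathbb E\|U-U'\|^2\le2r^2$. Lemma 2.3 thus yields a design with $\theta\le\theta_0$ and
$$\log k\le(m+2)\log(\sqrt n/\theta_0)+Cn .$$

*iii. Upper bound for $k_{\rm iso}$.* Let $\eta:=1/\log(8n)$.

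If $\rho+\eta\le1$, take $\theta_0=\eta$ and $m=\max\{2,\lceil(\rho+\eta)^2n\rceil\}$. Then $\sqrt{m/n}\,(1-\eta)\ge\rho$, so the design is safe by (4). Since $m\le\rho^2n+2\eta n+2$,
$$\log k\le\tfrac12\rho^2n\log n+Cn\log\log(8n).$$

If $\rho+\eta>1$, take $m=n$ and $\theta_0=\kappa^{-1/2}$. The design is safe by the second condition in (4), and $\log k\le\frac{n+2}2\log(n\kappa)+Cn$. This suffices, because
$$(1-\rho^2)\log(n\kappa)\le2\eta\log n+4\log(\kappa)/\kappa\le4.\qquad∎$$

In fixed dimension, the error term of Theorem 2.3 has the same order as the main term. The last result closes this gap for isotropic designs.

**Theorem 2.4** (Fixed dimension). *There are constants $C_n$ such that, for all $\kappa\ge2$,*
$$\frac1{16n}\Big(\frac{\kappa-1}{32}\Big)^{(n-1)/2}\le k_{\rm iso}(n,\kappa)\le C_n\,\kappa^{(n-1)/2}.$$

*Proof.* *i. Upper bound.* For every $k_0$, the unit sphere of $\mathbb R^n$ has a partition into $k_0$ cells of equal measure and diameter $O_n(k_0^{-1/(n-1)})$ [Leo09]. Apply Lemma 2.3 with $m=n$ and $\theta^2\le1/\kappa$.

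*ii. A test function.* Normalize a safe design $z_1,\dots,z_k$ to have mean zero and covariance $I$. Let $a:=2/(\kappa-1)\le2$. For a unit vector $v$, write $z_j=x_jv+y_j$ with $y_j\perp v$. Call $j$ *bad* if $\|y_i-y_j\|^2<16a(x_i-x_j)^2$ for some $i$. Put $b_j:=4ax_j^2\,\mathbf 1\{j\text{ bad}\}$, and define
$$\begin{aligned}L_j(z)&:=\tfrac14\|y_j\|^2+\langle\tfrac12y_j-ax_jv,\ z-z_j\rangle-b_j,\\ p_j(z)&:=L_j(z)+2b_j+\tfrac12\|z-z_j-x_jv\|^2.\end{aligned}$$
Completing the square gives
$$\min_z\,(p_j-L_i)(z)=\tfrac18\|y_i-y_j\|^2-\big(a+\tfrac{a^2}2\big)(x_i-x_j)^2+b_i+b_j\ge0 .$$
Indeed, $a+a^2/2\le2a$. So if the first two terms have a negative sum, then $i$ and $j$ are both bad and $b_i+b_j\ge2a(x_i-x_j)^2$.

As in [ALM18], let $h$ be the convex envelope of $\min_jp_j$. Writing $p_j=\frac12\|\cdot-w_j\|^2+c_j$, one has
$$h(z)=\min_\lambda\Big\{\tfrac12\Big\|z-\sum_j\lambda_jw_j\Big\|^2+\sum_j\lambda_jc_j\Big\},$$
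where $\lambda$ ranges over probability vectors. This is the Moreau envelope of a convex function, so $[h]\le1$. Also, $L_j\le h\le p_j$ for every $j$.

*iii. Lower bound.* By convexity,
$$x_j\partial_vh(z_j)\le p_j(z_j+x_jv)-L_j(z_j)=-ax_j^2+2b_j.$$
Averaging over $j$ and using (4) gives
$$-\frac a2\le\langle v,H_P(h)v\rangle\le-a+\frac{8a}k\sum_j\|z_j\|^2\,\mathbf 1\{j\text{ bad}\}.$$
By (3), each $j$ is bad with $\nu$-probability at most $k(16a)^{(n-1)/2}$. Integrating over $v$ yields $\frac12\le8nk(16a)^{(n-1)/2}$. ∎

## 3 Example

The first assertion of Lemma 2.1 already gives an explicit bound. The double caps around the directions of the $\binom k2$ node differences must cover the sphere. By (3), letting $\gamma\uparrow\rho$, every $\kappa$-safe linear rule satisfies
$$\binom k2\ge\Big(\frac{\kappa+1}{2\sqrt\kappa}\Big)^{n-1}.$$

The benchmarks in [Mül23, Section 3.2] use $n=50$ and $k=150$. However these points are placed, some strongly convex function of condition number at most $3.6$ has a non-convex model. A guarantee for $\kappa=100$ would take more than $10^{17}$ points. Such failures cannot arise from an exactly quadratic trend, which the fit reproduces.

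## 4 Discussion and Future Work

Convex global structure is inherited by the non-local model at a moderate cost only if the sample is random. Order $n\kappa$ fresh Gaussian gradients suffice for any given objective in $\mathcal F_\kappa$. A fixed stencil needs superexponentially many nodes in $n$, for every fixed $\kappa>1$. The results concern a single model and make no claim about convergence of the iteration. The following questions remain open:

- whether the exponent $(n-1)/2$ of Theorem 2.4 is also optimal for anisotropic designs and general linear rules;
- what the best constant in the Gaussian threshold $n\kappa$ is;
- whether adapting the coordinates across iterations can reduce that threshold.
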